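# Tight Greedy Ratios and a Factor-2 Barrier for Coflow Scheduling in Multi-Core OCS Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Shen, Tian and Wang analyzed a greedy algorithm for minimizing the total weighted coflow completion time (CCT) on $K$ optical circuit switching (OCS) cores under not-all-stop reconfiguration. We determine how far their guarantee can be improved. Let $\omega$ be the total coflow weight divided by the smallest weight. Against an optimum that may split flows across cores, the worst-case ratio of the algorithm is exactly $2K\omega$, provided each core scans the flows of a coflow largest first. Against the non-splitting optimum, the ratio is $\Theta(\omega\log K)$ for $K\ge2$. The logarithm appears only when the rates differ and the reconfiguration delay is positive.

We then bound all efficient algorithms. For every $K\ge3$ and suitably separated rates, a single coflow is NP-hard to schedule within any constant factor below 2. This holds with or without splitting, even if the algorithm's links are faster by any constant factor. Conversely, links that are $O(\varepsilon^{-2})$ times faster allow a factor of $2+\varepsilon$. Hence 2 is the exact single-coflow threshold under constant speed-up, unless P = NP.

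## I. Introduction

A communication stage of a data-parallel job ends when its last flow arrives. A coflow [2] models such a stage, and its completion time is the quantity to be minimized. When several OCS cores serve the same hosts, a scheduler must choose a core for every flow and then order the circuits on each core. The cores may have different rates, but every circuit pays the same reconfiguration delay $\delta$.

Wang et al. [1] proposed an algorithm for this setting, which we call GREEDY. For $M$ coflows, each with at most $\tau_{\max}$ flows per port, they proved the ratio
$$2M\,\frac{w_{\max}}{w_{\min}}\max\{K,\tau_{\max}\}.$$
They gave no matching example, and their only complexity result is NP-hardness. This leaves open how much of the bound is due to the analysis, to the algorithm, and to the problem.

We first analyze GREEDY itself. Write $\omega=\sum_m w_m/w_{\min}$, so that $M\le\omega\le Mw_{\max}/w_{\min}$, and let $H_K=\sum_{k=1}^K1/k$. Against the splitting optimum used in [1], the worst-case ratio is exactly $2K\omega$ for every $K$ and every weight vector (Theorem 2). The lower bound assumes that a core scans the flows of a coflow largest first, an order that [1] leaves unspecified.

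GREEDY never splits a flow, so it is also natural to compare it with the best non-splitting schedule. We show that this ratio lies between $H_K\omega$ and $10(1+\log_2K)\omega$ (Theorem 1). The upper bound is exponentially smaller in $K$ than that of [1]. The lower bound exposes an effect of reconfiguration: largest-first assignment is within a constant of optimal when $\delta=0$ or when the rates are equal, but not in general.

We next consider arbitrary polynomial-time algorithms for one coflow. With at least three cores of suitably separated rates, no constant factor below 2 is possible unless P = NP, even with any constant link speed-up (Theorem 3). The best earlier bounds we know of are $4/3$, inherited from open shops [9], and $3/2$ for non-splitting packet-switched cores [7]. An algorithm with ratio $2+\varepsilon$ and speed-up $O(\varepsilon^{-2})$ matches the new bound, with or without splitting (Theorem 4).

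Section II reviews earlier work, and Section III fixes the model. Section IV analyzes GREEDY, Section V establishes the threshold, and Section VI concludes.

## II. Related Work

### A. Single-Core Networks

With one core and $\delta=0$, scheduling one coflow is the non-preemptive open-shop problem. Williamson et al. [8] proved it hard to approximate below $5/4$, and Ma et al. [9] raised the bound to $4/3$. For many coflows, hardness $2-\varepsilon$ follows from concurrent open shop [10]. That reduction says nothing about a single coflow.

### B. Multi-Core EPS Networks

For electrical packet switching (EPS), Weaver [6] is within a factor $K$ of the splitting optimum for one coflow. Ferreira et al. [7] showed that non-splitting assignment to identical cores is hard to approximate below $3/2$.

On uniform machines without setups, largest-first list scheduling has ratio below 2 [11], whereas an arbitrary job order gives a logarithmic ratio [12]. Theorem 1 shows that a common setup time restores the logarithm despite sorting. Its example is related to the lower bounds for online restricted assignment [13].

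### C. Multi-Core OCS Networks

A sequel to [1] obtains ratio $32K$ for zero release times [3]. It changes the ordering and the circuit scheduler but keeps the assignment rule. Chen [4] obtains $2\min\{\tau_{\max},K\}$ for one coflow against the non-splitting optimum, and shows that rules which ignore $\delta$ have unbounded ratios. The rule studied here does account for $\delta$.

Chen [5] later gave constant-factor algorithms for non-splitting scheduling by iterative relaxation. We have seen only part of that paper and do not compare constants. Our Theorem 4 has a different aim, namely to match a lower bound under speed-up. It uses the size-sorted bins of [16], [18] and the rounding of [17].

## III. System Model and Problem Formulation

### A. Network and Traffic

There are $K$ cores with rates $r^1\ge\dots\ge r^K$, all connected to the same ingress and egress ports. Put $R=\sum_kr^k$ and $\kappa=r^1/r^K$.

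Coflow $C_m$ has weight $w_m>0$ and at most one flow for each ingress–egress pair. Flow $f$ has size $d_f>0$, and $\rho_m$ is the largest total size of $C_m$ at one port. All coflows are available at time zero. We write $W=\sum_mw_m$ and $\omega=W/w_{\min}$.

### B. Reconfiguration Mechanism

Sending $d$ units on core $k$ occupies both ports on that core, without interruption, for the *duration*
$$t^k(d)=\delta+d/r^k .$$
A port carries one circuit at a time on each core. Other circuits are unaffected, and circuits are not reused. We assume $\delta>0$ unless stated otherwise.

### C. Problem Definition

A schedule divides each flow into at most one subflow per core and gives each subflow a start time. It is *non-splitting* if every flow uses one core. Its cost is $\sum_mw_mT_m$, where $T_m$ is the CCT of $C_m$. Let $\mathrm{OPT}$ and $\mathrm{OPT}_{\rm ns}$ be the minimum costs over all schedules and over non-splitting schedules.

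For a given assignment, the *workload* $L_p^k$ is the total duration at port $p$ on core $k$. Put $\Phi^k=\max_pL_p^k$ and $\Phi=\max_k\Phi^k$.

We use König's theorem throughout: a bipartite multigraph of maximum degree $\Delta$ can be partitioned into $\Delta$ matchings in polynomial time.

### D. The Greedy Algorithm

GREEDY, which is Algorithm 1 of [1], has three phases.

1. **Ordering.** Sort the coflows by non-increasing $w_m/(\delta+\rho_m/R)$.
2. **Assignment.** Take the coflows in this order, and the flows of each coflow by non-increasing size. Put each flow on a core $k$ that minimizes the value of $\Phi^k$ after the flow is added.
3. **Circuit scheduling.** On each core, at time zero and at every completion, scan the waiting flows in coflow order. Start each flow whose two ports are free.

Within a coflow, we let Phase 3 scan by non-increasing size. Only Lemma 6 uses this convention. All other ties may be broken arbitrarily.

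For a weight vector $w$, let $\alpha(K,w)$ be the supremum of the cost of GREEDY divided by $\mathrm{OPT}$. The supremum ranges over all rates, delays, numbers of ports and demands. Define $\alpha_{\rm ns}(K,w)$ in the same way with $\mathrm{OPT}_{\rm ns}$.

## IV. Analysis of the Greedy Algorithm

### A. Scheduling-Phase Bound

The first assertion below is Lemma 3 of [1].

**Lemma 1 (Makespan Bound).** *Phase 3 finishes by time $2\Phi$. Moreover, suppose that a schedule has CCTs $T_m^*$, and that assigning $C_m$ raises $\Phi$ by at most $\beta T_m^*$ for every $m$. Then GREEDY costs at most $2\beta\omega\sum_mw_mT_m^*$.*

*Proof.* A flow from $i$ to $j$ waits only while $i$ or $j$ is busy, so it finishes by $L_i^k+L_j^k\le2\Phi$. The cost is therefore at most $2W\Phi\le2\beta W\sum_mT_m^*\le2\beta\omega\sum_mw_mT_m^*$. ∎

### B. Ratio Against the Non-Splitting Optimum

Flows of different sizes see different relative core speeds, since a small flow takes about $\delta$ everywhere. The next proof shows that these relative speeds can change substantially only $O(\log K)$ times along the sorted order.

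**Lemma 2 (Assignment-Phase Bound).** *Suppose that a coflow alone has a non-splitting assignment with all workloads at most $Z$. From any initial workloads, assigning this coflow by Phase 2 raises $\Phi$ by at most*
$$5\bigl(1+\log_2\min\{K,\kappa\}\bigr)Z .$$
*If $\delta=0$ or $\kappa=1$, the increase is at most $3Z$.*

*Proof.* For each flow size $d$ in the coflow, define
$$S(d)=\{k:t^k(d)\le Z\},\qquad \nu_k(d)=\frac{t^1(d)}{t^k(d)},\qquad V(d)=\sum_{k\in S(d)}\nu_k(d).$$
As $d$ decreases, the set $S(d)$ grows and no $\nu_k(d)$ decreases. Since $1\in S(d)$ and $\nu_k(d)\le1$, we have $1\le V(d)\le K$.

Consider a *run* of consecutively assigned flows of the coflow. Let $a$ be its first size, and let $\Phi_0$ be the value of $\Phi$ before the run. Suppose that the run raises $\Phi$ to $\lambda>\Phi_0$. Let $f$ be the flow that first attains $\lambda$, with ports $i,j$ and size $b\le a$.

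Just before $f$ is assigned, every $\Phi^k$ is below $\lambda$. By the greedy rule, adding $f$ to any core would bring that core to at least $\lambda$. Hence
$$\max\{L_i^k,L_j^k\}+t^k(b)\ge\lambda\qquad\text{for all }k.$$
Let $E$ consist of the earlier flows of the run that use $i$ or $j$. Their sizes lie in $[b,a]$. On each core $k\in S(b)$, their durations sum to at least $\lambda-\Phi_0-Z$. Since $t^1(d_g)\ge\nu_k(a)\,t^k(d_g)$ for $g\in E$,
$$\sum_{g\in E}t^1(d_g)\ \ge\ (\lambda-\Phi_0-Z)\sum_{k\in S(b)}\nu_k(a).\tag{1}$$

In the assumed assignment, every $g\in E$ uses a core in $S(d_g)\subseteq S(b)$. The flows of $E$ have total duration at most $2Z$ on each core, and $t^1(d_g)\le\nu_k(b)\,t^k(d_g)$. Hence
$$\sum_{g\in E}t^1(d_g)\le2Z\,V(b).\tag{2}$$
Combining (1) and (2) gives
$$\lambda-\Phi_0\le(1+2Q)Z,\qquad Q=\frac{\sum_{k\in S(b)}\nu_k(b)}{\sum_{k\in S(b)}\nu_k(a)}.$$

Because $S(a)\subseteq S(b)$, we have $Q\le V(b)/V(a)$. Cut the coflow into runs on which $\lfloor\log_2V(d)\rfloor$ is constant. There are at most $1+\log_2K$ runs. Each has $Q\le2$, so each adds at most $5Z$.

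For the bound in terms of $\kappa$, observe that
$$\frac{\nu_k(b)}{\nu_k(a)}=\frac{t^1(b)}{t^1(a)}\cdot\frac{\delta r^k+a}{\delta r^k+b}$$
is largest at $k=K$. Thus $Q\le\nu_K(b)/\nu_K(a)$. As $1/\kappa\le\nu_K(d)\le1$, cutting according to $\lfloor\log_2(1/\nu_K(d))\rfloor$ gives at most $1+\log_2\kappa$ runs with $Q\le2$.

Finally, if $\delta=0$ or $\kappa=1$, then $\nu_K$ is constant. The whole coflow is then one run with $Q\le1$. ∎

**Lemma 3 (Harmonic Example).** *For every $K$ and $w$, we have $\alpha_{\rm ns}(K,w)\ge H_K\omega$.*

*Proof.* Fix $0<\eta\le1/2$ and a large integer $n$. Set $\delta=1$ and $r^k=\eta^{2(k-1)}$. All flows leave one ingress port and have distinct egress ports, so $\Phi^k$ is the workload $L^k$ of that ingress port.

The *heavy* coflow has weight $w_{\min}$. For each $h=1,\dots,K$, it contains $n$ flows of *class* $h$ and size $\eta r^h$. Every other coflow is *light* and consists of one flow of size $(w_{\max}/w_{\min})(2+n\eta)R$. The heavy coflow has $\rho/R=n\eta$, so Phase 1 places it first.

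Let $D$ be the largest duration of any heavy flow on any core. It does not depend on $n$. While the heavy coflow is assigned, the chosen core reaches at most $\min_kL^k+D$. Therefore $\max_kL^k-\min_kL^k\le D$ throughout.

The classes are assigned in the order $1,\dots,K$. Let $\lambda_h$ be $\min_kL^k$ after class $h$, with $\lambda_0=0$. During class $h$, each workload grows by at most $\lambda_h-\lambda_{h-1}+D$. Counting the flows of that class gives
$$n\le(\lambda_h-\lambda_{h-1}+D)\sum_{k=1}^K\frac1{t^k(\eta r^h)}.\tag{3}$$
The duration is at least $1$ for $k\le h$ and at least $1/\eta$ for $k>h$. The sum in (3) is thus at most $h(1+K\eta)$, and
$$\lambda_K\ge\frac{nH_K}{1+K\eta}-KD.$$
On its core, a light flow waits for all the heavy flows, because they share its ingress port and precede it in the scan. So GREEDY costs at least $W\lambda_K$.

For comparison, send the light flows first, on core 1. Since $R\le2r^1$, this takes time $O(1+n\eta)$, with a constant depending only on $w$. Then send class $h$ on core $h$, for all $h$ in parallel. This gives
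$$\mathrm{OPT}_{\rm ns}\le w_{\min}n(1+\eta)+O(1+n\eta).$$
Let $n\to\infty$ and then $\eta\to0$. ∎

**Theorem 1.** *For every $K\ge1$ and every positive weight vector $w$,*
$$H_K\,\omega\ \le\ \alpha_{\rm ns}(K,w)\ \le\ 10(1+\log_2K)\,\omega .$$
*On any given instance, the ratio to $\mathrm{OPT}_{\rm ns}$ is also at most $10(1+\log_2\kappa)\omega$. It is at most $6\omega$ if $\delta=0$ or $\kappa=1$.*

*Proof.* An optimal non-splitting schedule assigns $C_m$ with workloads at most $T_m^*$. Apply Lemma 2 with $Z=T_m^*$, and then Lemma 1. The lower bound is Lemma 3. ∎

**Corollary 1.** *For one coflow and $K\ge2$, the worst-case ratio of GREEDY to $\mathrm{OPT}_{\rm ns}$ is $\Theta(\log K)$. The lower bound holds for any circuit scheduler that follows Phase 2, including that of [3].*

Indeed, for $M=1$ the proof of Lemma 3 bounds the workload itself.

The logarithm does not require an exponential spread of rates. Let $\delta=1$, and for $g=0,\dots,J$ take $2^g$ cores of rate $4^{-g}$. At one ingress port, let class $h=0,\dots,J$ have $n2^h$ flows of size $4^{-h}$. Sending class $h$ on the cores of rate $4^{-h}$ takes time $2n$. The sum corresponding to (3) is
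$$\sum_g\frac{2^g}{1+4^{g-h}}\le3\cdot2^h,$$
so every class raises the minimum workload by at least $n/3-D$. The ratio is at least $(J+1)/6$ in the limit, while $K=2^{J+1}-1$ and $\kappa=4^J\le K^2$.

### C. Ratio Against the Splitting Optimum

**Lemma 4 (Splitting Bound).** *If any schedule completes $C_m$ at time $T_m^*$, then assigning $C_m$ raises $\Phi$ by at most $KT_m^*$.*

*Proof.* Let $A$ be the maximum, over ports, of the sum of $t^1(d_f)$ over the flows of $C_m$ at that port. Core 1 is always a candidate in Phase 2, so $\Phi$ rises by at most $A$. In any schedule, the subflows of $f$ have total duration at least $t^1(d_f)$. A port offers $KT_m^*$ time over all cores before $T_m^*$, so $A\le KT_m^*$. ∎

A matching example must put almost all the work on one core. It must also keep high-priority flows waiting for twice the workload of that core. We achieve the second goal with trees resembling those that defeat greedy edge coloring [14].

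All rates are 1 in this construction. After scaling time, we may take $\delta=1/2$, and the proof also works for $\delta=0$. We specify flows by their durations. Fix an integer $q\ge2M$ and an odd integer $n$. Put
$$\sigma_0=0,\qquad\sigma_\ell=(\ell+1)q\quad(\ell\ge1).$$

**Trees.** A port of *type* $h$ has one *child flow* of each *rank* $h,h-2,h-4,\dots\ge0$. A child flow of rank $\ell$ leads to a new port on the opposite side, of type $\ell-1$. Ports of type $-1$ have no children.

A child flow of rank $\ell$ at a port of type $h$ has the *planned interval*
$$[\sigma_\ell,\sigma_{\ell+1})\ \text{ if }\ell=h,\qquad[\sigma_\ell,\sigma_{\ell+1}+1)\ \text{ if }\ell<h.$$
Its duration is the length of this interval. We call the intervals of the second kind *extended*. At every port, the ranks are distinct and the planned intervals are disjoint.

Take $K+1$ disjoint trees. One is rooted at an egress port $j$ of type $n$. The others are rooted at ingress ports $i_1,\dots,i_K$ of type $n-1$. Each port has at most $\Delta=(n+3)/2$ tree flows. Rank-0 flows have duration $2q$ or $2q+1$, and all other tree flows have duration at most $q+1$.

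**Coflows.** Put $\Lambda=(\Delta+1)(q+1)+4KM$. The heavy coflow has weight $w_{\min}$. It contains the trees and $K-1$ *decoy* flows of durations $\Lambda+1,\dots,\Lambda+K-1$. The decoys use ports of their own.

Each of the other $M-1$ coflows is light and has $2K$ flows into $j$:

- $K$ *plugs* of duration $1+1/(2M)$, each from an ingress port of its own;
- $K$ *probes* of duration 1, one from each of $i_1,\dots,i_K$.

Even if all tree flows and light flows shared one core, no workload would exceed $\Lambda$.

**Lemma 5 (Forced Assignment).** *For large $n$, Phase 2 puts on one core all the tree flows, no decoy, and exactly one plug and one probe from each light coflow.*

*Proof.* For large $n$, the light coflows precede the heavy one. While they are assigned, $\Phi^k$ is the workload of $j$. A core with $c\le2M-2$ light flows has workload in $[c,c+1)$. Each flow therefore goes to a core with the fewest flows, and each batch of $K$ plugs or $K$ probes is spread one per core.

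The decoys come next, in decreasing order. On a core without a decoy, the resulting $\Phi^k$ equals the duration of the new decoy. On a core with an earlier decoy, it is strictly larger. So the decoys occupy $K-1$ distinct cores.

Every tree flow then goes to the remaining core. Its value stays at most $\Lambda$, while all the others exceed $\Lambda$. ∎

**Lemma 6 (Forced Waiting).** *For large $n$, no coflow completes before $\sigma_n$ under GREEDY.*

*Proof.* Consider the core of Lemma 5, and regard its probes as having rank $n$. Let $f$ be a tree flow or probe of rank $\ell\ge1$. By construction, for every $u<\ell$ some tree flow of rank $u$ shares a port with $f$, and its interval is extended if $u<\ell-1$. This gives the following property.

(∗) Every time in $(0,\sigma_\ell)$ lies in the interior of the planned interval of a lower-rank flow that shares a port with $f$.

We show by induction over time that tree flows of rank $\ell<n$ start exactly at $\sigma_\ell$, and that flows of rank $n$ do not start before $\sigma_n$.

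At time zero, if $M>1$, the first flow scanned is a plug. It takes $j$ and blocks the other light flows. The rank-0 flows are the largest tree flows, so they are scanned before the others. They form a matching and avoid $j$, because $n$ is odd. Hence they all start, and they block all remaining tree flows and all probes. The plugs run consecutively and finish before $\sigma_1$, when the first planned interval at $j$ begins.

Suppose that the claim holds before a time $t\in(0,\sigma_n)$. By (∗), every flow of rank $\ell$ with $\sigma_\ell>t$ has a busy port at time $t$. If $t=\sigma_\ell$, then a flow of rank $\ell-1$ completes at $t$, so a scan takes place. The rank-$\ell$ flows have free ports, since planned intervals are disjoint. They form a matching, and all other waiting flows are blocked. So they all start.

Every coflow has a flow of rank $n$ on this core, and the lemma follows. ∎

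**Theorem 2.** *With the scan order of Section III-D, $\alpha(K,w)=2K\omega$ for every $K\ge1$ and every positive weight vector $w$. The supremum is approached on identical cores. The same value holds for $\delta=0$.*

*Proof.* Lemmas 1 and 4 give the upper bound. On the instance above, GREEDY costs at least $W\sigma_n\ge Wnq$.

For comparison, first send all light flows, in time at most $4KM$. Then serve the decoys and the trees in parallel, which is possible because their ports are disjoint.

- Split each decoy equally over all cores. This takes time at most $\Lambda/K+2$.
- Send all rank-0 flows at once. Partition the other tree flows into $\Delta$ matchings, and send $K$ matchings at a time. This takes time at most $2q+1+\lceil\Delta/K\rceil(q+1)$.

Hence $\mathrm{OPT}\le w_{\min}\,n(q+1)/(2K)+O(1)$, where the constant does not depend on $n$. Let $n\to\infty$ and then $q\to\infty$. ∎

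**Corollary 2.** *With the same scan order, the ratio is exactly $2K$ for one coflow and exactly $2KM$ for unit weights. Over all weights in $[w_{\min},w_{\max}]$, it is exactly $2K\bigl(1+(M-1)w_{\max}/w_{\min}\bigr)$.*

Thus $\tau_{\max}$ can be removed from the bound of [1], but the remaining factors cannot. The case $\delta=0$ shows that the bound $2KMw_{\max}/w_{\min}$ for the EPS variant in [1] is asymptotically tight in $M$.

## V. The Single-Coflow Threshold

In this section $M=1$ and $w_1=1$. An algorithm has *speed-up* $s$ if it runs the cores at rates $sr^k$ with the same $\delta$. It is compared with the optimum at the original rates.

### A. Hardness Analysis

We reduce from the restricted timetable problem, which Even, Itai and Shamir [15] proved NP-complete. The input is a simple bipartite graph. Each left vertex $v$ has a set $A_v\subseteq\{1,2,3\}$ with $|A_v|=\deg(v)\in\{2,3\}$. The question is whether the graph has a proper edge coloring in which the edges at each left vertex $v$ use colors from $A_v$.

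**Lemma 7 (Nested Lists).** *Let every edge $e$ of a simple bipartite graph have a level $\ell(e)\in\{1,2,3\}$. It is NP-hard to decide whether there is a proper edge coloring with colors $1,2,3$ in which each $e$ has color at most $\ell(e)$.*

*Proof.* Define a *$c$-gadget at $v$* recursively. It is an edge of level $c$ from $v$ to a new vertex $u$, together with a $c'$-gadget at $u$ for every $c'<c$. By induction, the gadget has exactly one valid coloring, and its first edge receives color $c$.

Give all edges of a timetable instance level 3. For every left vertex $v$ and every $c\in\{1,2,3\}\setminus A_v$, attach a $c$-gadget at $v$. The graph remains simple and bipartite, and its valid colorings correspond to the timetables. ∎

**Theorem 3.** *Fix $K\ge3$, $s\ge1$ and $\gamma<2$. There are rates $r^1,\dots,r^K$ for which, unless P = NP, no polynomial-time algorithm with speed-up $s$ schedules every single coflow within $\gamma\cdot\mathrm{OPT}_{\rm ns}$. This holds even if the algorithm may split flows.*

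*Proof.* Choose a rational $\eta\in(0,1)$ with $\gamma(1+\eta)<2$, and an integer $B\ge1+s/\eta$. Set $\delta=1$ and $r^k=B^{-k}$. Given an instance of Lemma 7, use its vertices as ports. Turn each edge of level $\ell$ into a flow of size $\eta r^\ell$.

If a valid coloring exists, send all flows at time zero, each on the core given by its color. Then $\mathrm{OPT}_{\rm ns}\le1+\eta$.

Conversely, suppose that a schedule with speed-up $s$ finishes before time 2. Each port then has at most one subflow on each core, and every subflow transmits for less than one time unit. The cores $k>\ell$ together carry less than
$$\frac{sr^\ell}{B-1}\le\eta r^\ell$$
units of any one flow. So each flow of level $\ell$ has a subflow on some core $k\le\ell$. Giving the flow this color $k$ yields a valid coloring.

The assumed algorithm therefore finishes before time 2 exactly when a valid coloring exists. ∎

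Since $\mathrm{OPT}\le\mathrm{OPT}_{\rm ns}$, the theorem covers both the splitting and the non-splitting problem.

### B. Approximation Algorithm

We need the following special case of the degree-bounded matroid rounding of Király, Lau and Singh [17]. We include its short proof.

**Lemma 8 (Rounding).** *Each flow has a set of options, and each option belongs to at most two bins with integer capacities. Suppose that a fractional choice of one option per flow respects the capacities. Then one can find, in polynomial time, an integral choice that exceeds each capacity by at most 1.*

*Proof.* Repeatedly take a vertex $x$ of the linear program (LP). Delete options of value 0. Fix options of value 1, removing their flows and reducing the capacities. Discard any bin whose number of remaining options is at most its remaining capacity plus 1. It suffices to show that one of these steps always applies.

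Suppose that none applies, with $a>0$ options, $u$ flows and $v$ bins remaining. Every bin satisfies $\sum(1-x_o)\ge2$, where the sum is over its options. Summing over the bins gives $2v\le2(a-u)$. All values are strictly fractional, so being a vertex requires $a$ independent rows among the $u+v$ constraints.

Thus $a=u+v$, and every option lies in two remaining bins. But then the bin rows sum to twice the sum of the flow rows, which contradicts independence. ∎

Round all rates up to powers of two. This does not increase the optimum and costs a factor 2 in speed-up. A *group* $G$ consists of all $n_G$ cores with one rate $r_G$. Designate $\lfloor n_G/2\rfloor+1$ of them as *main* cores and the rest as *spare* cores.

Fix a target $T\ge\delta$, and put $q=\lfloor T/\delta\rfloor$ and $c=128$. A core is *slow for size $d$* if its rate is below $d/(cT)$, and *fast* otherwise. Let $U(d)$ be the total rate of the cores that are slow for $d$.

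**Step 1: Relaxation.** Use a variable $x_{fG}\ge0$ for each group that is fast for $d_f$. Use a variable $z_f\ge0$ if $d_f\le2TU(d_f)$; it represents splitting $f$ over slow cores. Missing variables are zero. For all flows $f$, ports $p$, groups $G$ and flow sizes $d$, require
$$\sum_Gx_{fG}+z_f=1,\qquad\sum_{f\ni p}x_{fG}\le qn_G,$$
$$\sum_{f\ni p}\frac{d_f}{r_G}\,x_{fG}\le2Tn_G,\qquad\sum_{f\ni p,\ d_f\le d}d_fz_f\le2TU(d).\tag{4}$$
For the non-splitting problem, omit all the variables $z_f$.

**Step 2: Bins.** For each pair $(p,G)$, list the values $x_{fG}$ at $p$ by non-increasing flow size. Cut the list into bins of mass and capacity $n_G$, with the last bin possibly not full. This makes at most $q$ bins. For each port $p$, cut the values $z_f$ in the same way into bins of mass and capacity 1.

Subdivide the variables at the cuts, so that each part lies in exactly one bin at each of its two ports. Apply Lemma 8 with these parts as options. Each flow is now either assigned to a group or marked for splitting.

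### C. Analysis of Performance Guarantees

**Lemma 9 (Feasibility).** *If a schedule finishes by time $T$, then the LP is feasible. If that schedule is non-splitting, the variables $z_f$ are not needed.*

*Proof.* Suppose that at least half of $f$ uses fast cores. Let $x_{fG}$ be the share of this fast data that is sent in $G$. Then $x_{fG}\le1$, and $x_{fG}d_f$ is at most twice the data of $f$ in $G$.

Otherwise, set $z_f=1$. More than half of $f$ uses slow cores, so $d_f\le2TU(d_f)$ and the variable exists.

On each core, a port has at most $q$ subflows and transmits for at most $T$. This gives all the constraints, since a core that is slow for $d_f\le d$ is also slow for $d$. An unsplit flow that finishes by $T$ uses a fast core. ∎

Fix $0<\theta\le1$ and put $s=520(1+1/\theta)/\theta$. Note that $s\ge c$.

**Lemma 10 (Main Cores).** *With speed-up $s$, the flows assigned to groups can be sent unsplit on the main cores by time $(2+3\theta)T$.*

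*Proof.* For a group $G$, form the bipartite multigraph whose vertices are its bins and whose edges are its flows. The maximum degree is at most $n_G+1$. Partition the edges into $n_G+1$ matchings, and give at most two to each main core. On each main core, a port receives at most two flows from each of its bins, and hence at most $2q$ flows.

Before speed-up, a flow in the first bin has transmission time at most $cT$. A flow in any later bin has transmission time at most the mass-weighted average of the preceding bin, which is full. By (4), these averages sum to at most $2T$. The total transmission time at a port of a main core is therefore at most $2(c+2)T=260T$, or $260T/s$ after speed-up.

On each core, first send the flows whose transmission time after speed-up is at most $\theta\delta$. They form at most $2q$ matchings, so they take time at most $2q(1+\theta)\delta\le2(1+\theta)T$.

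Each remaining flow has duration at most $1+1/\theta$ times its transmission time. By Lemma 1, greedy circuit scheduling sends these flows in further time at most $520(1+1/\theta)T/s=\theta T$. ∎

**Lemma 11 (Spare Cores).** *With speed-up $s$, the flows marked for splitting can be sent on the spare cores by time $2T$.*

*Proof.* Process these flows by non-decreasing size. For a flow of size $d$, collect spare cores that are slow for $d$ and unused at both its ports. Stop when their total rate reaches $d/(cT)$; it is then below $2d/(cT)$. Split the flow in proportion to these rates, and start all its subflows at time zero. They finish by $\delta+cT/s\le2T$.

It remains to show that enough cores are available. Write $U=U(d)$, so that $d\le2TU$. A group has at least $n_G/2-1$ spare cores. The rates of the slow groups are distinct powers of two, so they sum to less than $2d/(cT)\le4U/c$. The slow spare cores therefore have total rate at least
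$$U/2-4U/c=60U/c.$$

At one port, consider the $z$-bins that contain an option of size at most $d$. Each supplies at most two marked flows. Among flows of size at most $d$, the first two of these bins supply total size at most $4d$.

Each later bin follows a full bin whose options all have size at most $d$. Its flows are no larger than the mass-weighted average size in that preceding bin. By (4), the later bins supply total size at most $4TU$.

The earlier flows at one port thus have total size at most $4d+4TU\le12TU$. At the two ports together, they block cores of total rate at most $2\cdot12TU\cdot2/(cT)=48U/c$. The available rate is at least $12U/c\ge d/(cT)$, as required. ∎

**Theorem 4.** *For every fixed $\varepsilon\in(0,1]$, a polynomial-time algorithm with speed-up $O(\varepsilon^{-2})$ schedules any single coflow, on any number of cores, within $(2+\varepsilon)\mathrm{OPT}$. A variant with the same speed-up returns a non-splitting schedule within $(2+\varepsilon)\mathrm{OPT}_{\rm ns}$.*

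*Proof.* Choose a rational $\theta\in[\varepsilon/16,\varepsilon/8]$. Try $T=\delta(1+\theta)^h$ for $h=0,1,\dots$ until the LP is feasible. By Lemma 9, this takes polynomially many trials, and $T$ is at most $1+\theta$ times the relevant optimum.

Main and spare cores operate in parallel. By Lemmas 10 and 11, the ratio is at most $(2+3\theta)(1+\theta)\le2+\varepsilon$. The total speed-up is $2s=O(\varepsilon^{-2})$. ∎

**Corollary 3.** *Unless P = NP, the infimum of the single-coflow ratios achievable in polynomial time with constant speed-up is exactly 2, both with and without splitting.*

In the regime of the reduction, the non-splitting threshold needs no speed-up.

**Corollary 4.** *For single coflows with $\mathrm{OPT}_{\rm ns}<2\delta$, the non-splitting problem has a polynomial-time 2-approximation without speed-up. No smaller constant is achievable on this class unless P = NP.*

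*Proof.* The positive instances of Theorem 3 belong to this class, which gives the lower bound.

An optimal schedule has at most one flow at each port of each core. So $T=\mathrm{OPT}_{\rm ns}$ is one of the durations $t^k(d_f)$, and we try them all. Let $\ell(f)$ be the number of cores with $t^k(d_f)\le T$. For every $\ell$, a port has at most $\ell$ flows with $\ell(f)\le\ell$.

Use two rounds of length $T$, and process the flows by non-decreasing $\ell(f)$. Flow $f$ can use $2\ell(f)$ pairs of a core and a round. Earlier flows at its two ports block at most $2\ell(f)-2$ of them, so one pair is free. ∎

## VI. Conclusions

The worst case of the greedy algorithm of [1] is now determined. With largest-first scanning, its ratio is exactly $2K\omega$ against the splitting optimum. Against the non-splitting optimum, it is $\Theta(\omega\log K)$ for $K\ge2$. No sharper analysis can remove the dependence on the weights or on the number of cores.

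For one coflow on three or more cores with suitably separated rates, no polynomial-time algorithm achieves a constant below 2 unless P = NP. This barrier is exact when constant link speed-up is allowed. We have not determined the threshold for general instances without speed-up, and whether it also equals 2 remains open.
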